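# Degrees of Freedom of Local Polynomial Smoothers by Bounded Convergence

Claude

*Autonomous unpublished manuscript*

The degrees of freedom (DFs) of a local polynomial smoother with bandwidth $h$ grow like a kernel constant times $|\Omega|/h$, where $\Omega$ is the support of the design (Zhang 2003). This article gives a short proof. Each DF, multiplied by $h$, is the integral of a moving window sum. Comparison with an ordinary least squares projection bounds that sum for every design, the weak law of large numbers gives its limit, and bounded convergence does the rest. One argument covers every polynomial degree and both random and fixed quantile designs, whenever $h\to0$ and $nh\to\infty$. The design density need only be positive almost everywhere on its compact support. The kernel is a symmetric Lipschitz density that has bounded support and is positive at the origin. The last requirement is implicit in the original proof, and an example shows that it cannot be removed for random designs. Under moment conditions on the regressors, the argument extends to varying-coefficient models.

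KEY WORDS: Equivalent kernel; Leverage; Local polynomial regression; Smoother matrix; Varying-coefficient model.

## 1. INTRODUCTION

The complexity of a linear smoother with matrix $\mathbf S$ is usually measured by $\operatorname{tr}(\mathbf S)$, $\operatorname{tr}(\mathbf S^T\mathbf S)$, or $\operatorname{tr}(2\mathbf S-\mathbf S^T\mathbf S)$. These degrees of freedom (DFs) enter bandwidth selection, variance estimation, and testing; see Hastie and Tibshirani (1990) and Loader (1999). For local polynomial regression, Zhang (2003, thm. 1) found their leading terms, which depend on the design only through the length of its support. Related formulas have since been given for local likelihood (Zhang 2008), for a symmetric variant of the smoother matrix (Huang and Chen 2008), and for several predictors (McCloud and Parmeter 2021).

Zhang's proof approximates the entries of the smoother matrix. It applies a rank-one inversion formula to each local moment matrix, expands the inverse to second order in $h$, and sums the diagonal and off-diagonal contributions separately, with remainders taken to be uniform over the rows. Keeping only first-order terms would shorten the algebra, but the uniformity would remain an obstacle. It fails at the ends of the support, and it also fails at isolated design points when $nh$ grows slowly (Sec. 2.3).

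The proof in this article averages over a window before passing to the limit. It has three steps:

1. Because the kernel integrates to 1, $h$ times a trace equals $\int T_n(x)\,dx$, where $T_n(x)$ is a kernel-weighted sum of the contributions of the rows near $x$.

2. A projection onto polynomials of degree at most $p$ has trace at most $p+1$. This bounds $T_n$ by a constant, wherever the design points lie.

3. At almost every fixed $x\in\Omega$, the window has kernel mass about $nhf(x)$, and each of its rows contributes about $c/\{nhf(x)\}$. Here $f$ is the design density and $c$ is the kernel constant. Hence $T_n(x)\to c$.

No expansion of an inverse, uniform law over the support, or boundary analysis is needed.

The ingredients have precedents. For $p=0$, step 2 is the covering argument of Devroye and Wagner (1980) and Spiegelman and Sacks (1980). For general $p$, it rests on the monotonicity of Christoffel functions in the underlying measure (Nevai 1986; see Pauwels, Bach, and Vert 2018 for the link with leverages). The comparison of a squared row norm with the diagonal entry appears in Loader (1999, chap. 2) and Zhang (2003, lemma A.1). Huang and Chen (2008) integrated local quantities into global ones, much as in step 1. Step 3 uses integration by parts against the empirical distribution, as did Nadaraya (1965), and works at almost every point, as did Greblicki, Krzyżak, and Pawlak (1984). The contribution here is to combine these devices, and each is proved in the form required.

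Section 2 states the main theorem and examines its hypotheses. Section 3 treats varying-coefficient models, and Section 4 offers closing remarks. Conditions and proofs are collected in the Appendix.

## 2. NONPARAMETRIC REGRESSION MODEL

### 2.1 Smoother Matrix of Local Polynomial Regression

Let $(X_i,Y_i)$, $i=1,\dots,n$, follow the model $Y=m(X)+\varepsilon$. Fix a degree $p\ge0$, a kernel $K$, and a nonrandom bandwidth $h=h_n$. Write
$$
v(t)=(1,t,\dots,t^p)^T,\qquad e=v(0),\qquad t_{ij}=(X_j-X_i)/h .
$$
The fitted value at $X_i$ is $e^T\hat\beta$, where $\hat\beta$ minimizes
$$
\sum_{j=1}^n\{Y_j-\beta^Tv(t_{ij})\}^2K(t_{ij}). \tag{1}
$$
Define the local moment matrices
$$
M(x)=\frac1{nh}\sum_{j=1}^n(Kvv^T)\Big(\frac{X_j-x}{h}\Big),\qquad
N(x)=\frac1{nh}\sum_{j=1}^n(K^2vv^T)\Big(\frac{X_j-x}{h}\Big). \tag{2}
$$
By the normal equations, the matrix $\mathbf S_h$ that takes responses to fitted values has entries
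$$
\mathbf S_h(i,j)=(nh)^{-1}e^TM(X_i)^+v(t_{ij})K(t_{ij}), \tag{3}
$$
where $+$ denotes the Moore–Penrose inverse. When $K(0)>0$, a singular $M(X_i)$ causes no ambiguity: $X_i$ has positive weight in (1), so all minimizers give the same fitted value there.

The traces are $\operatorname{tr}(\mathbf S_h)=\sum_ia_i$ and $\operatorname{tr}(\mathbf S_h^T\mathbf S_h)=\sum_ib_i$, where
$$
\begin{aligned}
a_i&=\mathbf S_h(i,i)=(nh)^{-1}K(0)\,e^TM(X_i)^+e,\\
b_i&=\sum_{j=1}^n\mathbf S_h(i,j)^2=(nh)^{-1}e^TM(X_i)^+N(X_i)M(X_i)^+e .
\end{aligned} \tag{4}
$$

### 2.2 Asymptotic Degrees of Freedom

Put $S=\int Kvv^T$ and $S^*=\int K^2vv^T$. The matrix $S$ is positive definite, because $K$ is a density and a nonzero polynomial has finitely many zeros. The equivalent kernel (Fan and Gijbels 1996) is $\mathcal K(t)=e^TS^{-1}v(t)K(t)$. For symmetric $K$, the entries of $S$ whose indices have an odd sum vanish, and so do those of $S^{-1}$. Thus $\mathcal K$ is even, and
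$$
\mathcal K(0)=K(0)\,e^TS^{-1}e,\qquad
\mathcal K*\mathcal K(0)=\int\mathcal K^2=e^TS^{-1}S^*S^{-1}e . \tag{5}
$$
Below, $|\Omega|$ is the Lebesgue measure of the support $\Omega$.

**Theorem 1.** Let $K(0)>0$, and let condition (A) or (A\*) of the Appendix hold, according as the design is random or fixed. If $h\to0$ and $nh\to\infty$, then
$$
h\operatorname{tr}(\mathbf S_h)\to\mathcal K(0)|\Omega|, \tag{6}
$$
$$
h\operatorname{tr}(\mathbf S_h^T\mathbf S_h)\to\mathcal K*\mathcal K(0)|\Omega|, \tag{7}
$$
and
$$
h\operatorname{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)\to(2\mathcal K-\mathcal K*\mathcal K)(0)|\Omega| . \tag{8}
$$
For random designs the convergence is in mean, and hence in probability. For fixed designs these are ordinary limits.

Division by $h$ gives formulas (18)–(23) of Zhang (2003), where the errors are written as factors $1+o_P(1)$ and $1+o(1)$. That notation presumes a nonzero constant, and is otherwise to be read as above. The constants in (6) and (7) are positive. So is the constant in (8) whenever $K$ peaks at 0, because $K(0)S-S^*$ is then positive semidefinite.

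### 2.3 Exceptional Rows and the Condition at the Origin

Theorem 1 holds even though $nhf(X_i)a_i$ need not approach $\mathcal K(0)$ uniformly in $i$, as equation (A.8) of Zhang (2003) would imply. Take $p=0$ and the uniform density on $[0,1]$. In the fixed design, half of the window at $X_1$ is empty, and a Riemann sum gives $nha_1\to2K(0)$. In the random design with $nh=\log\log n$, with probability tending to 1 some window contains only its own center, and there $a_i=1$. This is verified after the proof of Proposition 1.

The condition $K(0)>0$ keeps such rows harmless. It is not listed among the conditions of Zhang (2003), but equations (A.3) and (A.4) of that article divide by $K(0)$. The next result shows that the fixed-design statement survives without it, whereas the random-design statement does not.

**Proposition 1.** Consider kernels that satisfy (A2) and have $K(0)=0$.

(a) Both sides of (6) are 0.

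(b) Suppose that (A1\*) holds, and that $\Omega$ is an interval on which $f$ is bounded and bounded away from 0. Then (7) and (8) hold as $h\to0$ and $nh\to\infty$.

(c) Suppose that $K(t)>0$ exactly when $1<|t|<2$. For $p=1$, the uniform random design on $[0,1]$, and $nh=\log\log n$, one has $h\operatorname{tr}(\mathbf S_h^T\mathbf S_h)\to\infty$ in probability. Thus (7) and (8) fail.

## 3. VARYING-COEFFICIENT MODEL

Now let $Y=\theta(X)^TZ+\varepsilon$, where $X$ is scalar and $Z$ is a vector of $d$ regressors (Hastie and Tibshirani 1993). The local fit replaces $v(t_{ij})$ in (1) by the Kronecker product $v(t_{ij})\otimes Z_j$. Let $\widetilde M$ and $\widetilde N$ be obtained from (2) by taking the Kronecker product of the $j$th summand with $Z_jZ_j^T$. The smoother matrix becomes
$$
\widetilde{\mathbf S}_h(i,j)=(nh)^{-1}(e\otimes Z_i)^T\widetilde M(X_i)^+\{v(t_{ij})\otimes Z_j\}K(t_{ij}). \tag{9}
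$$

**Theorem 2.** Let $K(0)>0$, and let condition (B) or (B\*) of the Appendix hold. If $h\to0$ and $nh\to\infty$, then (6)–(8) hold in mean for $\widetilde{\mathbf S}_h$, with each limit multiplied by $d$.

For random designs and $K(0)>0$, this contains theorem 3 of Zhang (2003). For fixed designs, (B\*) adds uniform integrability of $\|Z_i\|^2$, which that article does not assume.

Some such addition is needed. Take $d=1$ and $X_i=(2i-1)/(2n)$. At a rational $x$ with reduced denominator $q$, let $Z$ equal $q$ with probability $q^{-2}$ and 0 otherwise. At irrational $x$, let $Z=1$. Then $E(Z^2\mid X=x)\equiv1$. Yet when $n$ is a power of 2, all $Z_i$ vanish with probability at least $1-1/(4n)$, and then $\widetilde{\mathbf S}_h=0$.

## 4. DISCUSSION

The proof shows why the design density drops out of the DFs. Multiplying the number of points in a window by some factor divides the contribution of each by about the same factor, so the window sum is unchanged. The proof also shows why $nh\to\infty$ suffices. A sparse or badly conditioned window can use only a bounded number of DFs, so it is enough that such windows occupy a vanishing fraction of the support.

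Only leading terms are obtained in this way. The higher-order approximations in the appendix of Zhang (2003), and the separate result there for smoothing splines, are not addressed.

## APPENDIX: PROOFS OF MAIN RESULTS

Throughout, $f$ is a probability density that vanishes outside a compact set $\Omega$ and is positive almost everywhere on $\Omega$. Its distribution function is $F$, and $F_n$ is the empirical distribution function of the $X_i$. The proofs use Lebesgue's differentiation theorem: if $\phi$ is integrable, then $\int_{-\infty}^x\phi$ has derivative $\phi(x)$ at almost every $x$. For Theorem 1 with $f$ continuous on an interval $\Omega$, the fundamental theorem of calculus suffices.

### Condition (A)

(A1) The $X_i$ are independent with density $f$.

(A2) $K$ is an even, Lipschitz probability density that vanishes outside some interval $[-R,R]$.

Condition (A\*) consists of (A2) and the following.

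(A1\*) $X_i=F^{-1}\{(i-.5)/n\}$, where $F^{-1}(u)=\inf\{x:F(x)\ge u\}$.

Under (A1\*), $X_i\le x$ exactly when $(i-.5)/n\le F(x)$, so $|F_n-F|\le1/(2n)$. Conditions (A) and (A\*) are implied by the conditions with the same names in Zhang (2003).

### Condition (B)

Condition (B) consists of (A) and (B1), and condition (B\*) consists of (A\*) and (B1\*).

(B1) The $(X_i,Z_i)$ are independent copies of $(X,Z)$, $E\|Z\|^2<\infty$, and $\Gamma(x)=E(ZZ^T\mid X=x)$ is positive definite for almost every $x\in\Omega$.

(B1\*) For each $n$, the $Z_i$ are independent with $E(Z_iZ_i^T)=\Gamma(X_i)$, where $\Gamma$ is continuous and positive definite on $\Omega$. The variables $\|Z_i\|^2$ are uniformly integrable over $i$ and $n$.

### Proof of Theorem 1

The first lemma supplies the bound, and the second supplies the limit.

**Lemma A.1.** Suppose that $K\ge\kappa>0$ on $[-\delta,\delta]$. For any design points, $a_i$ and $b_i$ are nonnegative, and every interval $I$ of length $\delta h$ satisfies
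$$
\sum_{i:\,X_i\in I}\max(a_i,b_i)\le(p+1)\|K\|_\infty/\kappa .
$$

*Proof.* Fix $i$ and put $u_j=(nh)^{-1}e^TM(X_i)^+v(t_{ij})$, so that $\mathbf S_h(i,j)=K(t_{ij})u_j$. The identity $M^+MM^+=M^+$ gives
$$
\sum_{j=1}^nK(t_{ij})u_j^2=u_i . \tag{A.1}
$$
Hence $u_i\ge0$, and both $a_i=K(0)u_i$ and $b_i=\sum_jK(t_{ij})^2u_j^2$ lie in $[0,\|K\|_\infty u_i]$.

Let $J=\{j:X_j\in I\}$, and suppose that $i\in J$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto the space of vectors $(P(X_j))_{j\in J}$, where $P$ is a polynomial of degree at most $p$. This space does not depend on $i$, and it contains $(u_j)_{j\in J}$. Since $\sum_j\Pi_{ij}^2=\Pi_{ii}$, and since $K(t_{ij})\ge\kappa$ for $j\in J$, the Cauchy–Schwarz inequality and (A.1) give
$$
u_i^2=\Big(\sum_{j\in J}\Pi_{ij}u_j\Big)^2\le\Pi_{ii}\sum_{j\in J}u_j^2\le\Pi_{ii}\,u_i/\kappa .
$$
Thus $u_i\le\Pi_{ii}/\kappa$. Sum over $i\in J$ and use $\operatorname{tr}(\Pi)\le p+1$. ∎

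**Lemma A.2.** Assume (A1) or (A1\*), and let $h\to0$ and $nh\to\infty$. Let $g$ have Lipschitz constant $L$ and vanish outside $[-R,R]$, and put $\hat g(y)=(nh)^{-1}\sum_jg\{(X_j-y)/h\}$. If $F'(x)=f(x)$, then
$$
\sup_{|y-x|\le Rh}\Big|\hat g(y)-f(x)\int g\Big|\to0\quad\text{in probability.}
$$

*Proof.* Put $\Delta_n(t)=\{F_n(x+ht)-F_n(x)\}/h-f(x)t$. For all $|s|\le R$, integration by parts gives
$$
\Big|\hat g(x+hs)-f(x)\int g\Big|
=\Big|\int g(t-s)\,d\Delta_n(t)\Big|
\le L\int_{-2R}^{2R}|\Delta_n(t)|\,dt . \tag{A.2}
$$
With $F$ in place of $F_n$, $\Delta_n$ tends to 0 uniformly on $[-2R,2R]$, by the definition of $F'(x)$. Under (A1\*), this replacement changes $\Delta_n(t)$ by at most $1/(nh)$. Under (A1), it changes $\Delta_n(t)$ by a centered and scaled binomial variable, whose variance is at most
$$
|F(x+ht)-F(x)|/(nh^2)=O\{1/(nh)\}
$$
uniformly in $|t|\le2R$. In both cases the right side of (A.2) tends to 0 in mean. ∎

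To prove the theorem, let $(w_i,c)$ stand for either $(a_i,\mathcal K(0))$ or $(b_i,\mathcal K*\mathcal K(0))$. Because $\int K=1$,
$$
h\sum_{i=1}^nw_i=\int T_n(x)\,dx,\qquad\text{where}\quad
T_n(x)=\sum_{i=1}^nK\Big(\frac{X_i-x}{h}\Big)w_i . \tag{A.3}
$$

*The integrand is bounded.* As $K$ is continuous and $K(0)>0$, Lemma A.1 applies for some $\kappa,\delta>0$. The window $[x-Rh,x+Rh]$ is covered by $\lceil2R/\delta\rceil$ intervals of length $\delta h$. Hence
$$
0\le T_n(x)\le C\qquad\text{for all }x\text{ and }n, \tag{A.4}
$$
with a nonrandom $C$ that depends only on $K$ and $p$.

*The integrand converges.* Almost every $x\in\Omega$ has $F'(x)=f(x)>0$; fix such an $x$. Apply Lemma A.2 to the entries of $Kvv^T$ and $K^2vv^T$. It gives $M(y)\to f(x)S$ and $N(y)\to f(x)S^*$ in probability, uniformly over the window $|y-x|\le Rh$. Matrices near $f(x)S$ are invertible, and inversion is continuous there. So (4) and (5) give $nhw_i=c/f(x)+o_P(1)$, uniformly over the $X_i$ in the window. Therefore,
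$$
T_n(x)=\Big\{\frac c{f(x)}+o_P(1)\Big\}\,\frac1{nh}\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)\to c
$$
in probability, by Lemma A.2 with $g=K$. In view of (A.4), $E|T_n(x)-c|\to0$.

*Conclusion.* Almost surely the design points lie in $\Omega$, so $T_n$ vanishes outside the set $\Omega_h$ of points within distance $Rh$ of $\Omega$. As $\Omega$ is compact, $|\Omega_h\setminus\Omega|\to0$. By (A.3), (A.4), and bounded convergence,
$$
E\Big|h\sum_{i=1}^nw_i-c|\Omega|\Big|
\le\int_\Omega E|T_n(x)-c|\,dx+C|\Omega_h\setminus\Omega|\to0 .
$$
This proves (6) and (7), and (8) follows by linearity. ∎

### Proof of Proposition 1

Part (a) is immediate from (4) and (5).

For (b), note that the preceding proof used $K(0)>0$ only to obtain (A.4). It is therefore enough to bound $T_n$ for $w_i=b_i$ and large $n$. Integration by parts and $|F_n-F|\le1/(2n)$ give
$$
\sup_y\Big|\hat g(y)-\int g(t)f(y+ht)\,dt\Big|\le RL/(nh)
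$$
for every $g$ as in Lemma A.2. In particular, $M$ and $N$ are uniformly bounded. If $y\in\Omega$ and $2Rh\le|\Omega|$, then $\Omega$ contains $[y-Rh,y]$ or $[y,y+Rh]$. Both $\int_{-R}^0Kvv^T$ and $\int_0^RKvv^T$ are positive definite, and $f$ is bounded away from 0. Hence $M(y)^{-1}$ exists and is bounded uniformly over $y\in\Omega$ and large $n$. By (4), $\max_inhb_i=O(1)$, and so $T_n(x)\le e^TM(x)e\,\max_inhb_i=O(1)$ uniformly in $x$.

For (c), put $\lambda=nh=\log\log n$. The $n+1$ uniform spacings are jointly distributed as $\eta_r/(\eta_1+\dots+\eta_{n+1})$, $r=1,\dots,n+1$, with independent standard exponential $\eta_r$ (Pyke 1965). In units of $h$, the spacings are thus the numbers $\eta_r/\lambda$ times a common factor that tends to 1 in probability. Form $\lfloor n/4\rfloor$ disjoint blocks of four consecutive $\eta_r$. For large $n$, a block satisfies
$$
\eta_r>3\lambda,\qquad1.4\lambda<\eta_{r+1}<1.6\lambda,\qquad\eta_{r+2}<n^{-1/2},\qquad\eta_{r+3}>3\lambda
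$$
with probability at least $n^{-1/2}(\log n)^{-8}$. By independence, some block does so with probability tending to 1.

Let $X_i<X_j<X_k$ be the design points that separate the four spacings of such a block. When $n$ is large and the common factor is near 1, only $X_j$ and $X_k$ have positive weight in the fit at $X_i$. That fit is the line through $(X_j,Y_j)$ and $(X_k,Y_k)$, so
$$
|\mathbf S_h(i,k)|=\frac{X_j-X_i}{X_k-X_j}=\frac{\eta_{r+1}}{\eta_{r+2}}\ge\sqrt n .
$$
Consequently $h\operatorname{tr}(\mathbf S_h^T\mathbf S_h)\ge nh\to\infty$. Here $M(X_i)$ is nonsingular, so the failure does not depend on how singular rows are defined. ∎

The isolated points of Section 2.3 arise in the same way. Two consecutive $\eta_r$ both exceed $2R\lambda$ with probability $(\log n)^{-4R}$, so one of $\lfloor n/2\rfloor$ disjoint pairs does so with probability tending to 1.

### Proof of Theorem 2

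Define $a_i$, $b_i$, and $T_n$ from $\widetilde{\mathbf S}_h$. Then (4) holds with $e\otimes Z_i$, $\widetilde M$, and $\widetilde N$ in place of $e$, $M$, and $N$. In the proof of Lemma A.1, let $u_j$ be the factor multiplying $K(t_{ij})$ in (9). Let $\Pi$ project onto the vectors $(P(X_j)^TZ_j)_{j\in J}$, where $P$ is a $d$-vector of polynomials of degree at most $p$. That proof applies unchanged, with $\operatorname{tr}(\Pi)\le d(p+1)$, and (A.4) follows.

To extend Lemma A.2, let $\xi_j$ be a given entry of $Z_jZ_j^T$, and let $\gamma$ be the corresponding entry of $\Gamma$. Weight the $j$th summand of $\hat g$ by $\xi_j$. Then (A.2) holds with $f(x)\gamma(x)$ in place of $f(x)$ and with
$$
\Delta_n(t)=\frac1{nh}\sum_{j=1}^n\xi_j\{\mathbf 1(X_j\le x+ht)-\mathbf 1(X_j\le x)\}-f(x)\gamma(x)t .
$$
For almost every $x\in\Omega$, $E\Delta_n(t)\to0$ uniformly in $|t|\le2R$. Under (B), this is Lebesgue's theorem for $f\gamma$. Under (B\*), it follows from the unweighted case and the continuity of $\gamma$.

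Split $\xi_j$ according to whether $|\xi_j|$ exceeds an integer $k$. Bounding the variance of the truncated part and the absolute mean of the remainder gives, uniformly in $|t|\le2R$,
$$
E|\Delta_n(t)-E\Delta_n(t)|\le O\{k(nh)^{-1/2}\}+2\rho_{nk},
$$
where
$$
\rho_{nk}=\frac1{nh}\sum_{j=1}^nE\{|\xi_j|\mathbf 1(|\xi_j|>k,\ |X_j-x|\le2Rh)\}.
$$
Under (B), Lebesgue's theorem gives, for almost every $x$ and all $k$,
$$
\lim_n\rho_{nk}=4Rf(x)E\{|\xi_1|\mathbf 1(|\xi_1|>k)\mid X_1=x\}.
$$
Under (B\*), whenever $F'(x)=f(x)$,
$$
\limsup_n\rho_{nk}\le4Rf(x)\sup_{j,n}E\{|\xi_j|\mathbf 1(|\xi_j|>k)\}.
$$
For almost every $x$, both right sides tend to 0 as $k\to\infty$. So the right side of (A.2) again tends to 0 in mean.

Fix such an $x$ with $f(x)>0$ and $\Gamma(x)$ positive definite. Uniformly over its window, $\widetilde M(y)\to f(x)S\otimes\Gamma(x)$ and $\widetilde N(y)\to f(x)S^*\otimes\Gamma(x)$ in probability. Hence, uniformly over the $X_i$ in the window,
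$$
nhw_i=Z_i^T\big[c\{f(x)\Gamma(x)\}^{-1}+o_P(1)\big]Z_i .
$$
Also $(nh)^{-1}\sum_iK\{(X_i-x)/h\}Z_iZ_i^T\to f(x)\Gamma(x)$ in probability. It follows that
$$
T_n(x)\to c\operatorname{tr}\{\Gamma(x)^{-1}\Gamma(x)\}=cd
$$
in probability. The concluding step of the proof of Theorem 1 now applies with $cd$ in place of $c$. ∎
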